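# The Norm of the Weighted Generalized Inverse in Fourier Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for Fourier extension with a Sobolev weight of order $r$ contain the norm of a weighted generalized inverse. This is the best constant for extending functions from $[-1,1]$ to a circle of length $2T$ in the norm $(\|f\|_{L^2}^2+\Omega^{-2r}\|f^{(r)}\|_{L^2}^2)^{1/2}$, where $\Omega$ is the scale of the weight. We determine this constant up to a fixed power of $r$, uniformly for integers $r\ge3$ and all $T,\Omega$ with $2\Omega\min(1,T-1)\ge1/r$. The growth rate is elementary below a critical scale and is given by elliptic integrals above it. Up to a power of $r$, the same quantity is the best constant, over all thresholds $\epsilon$, in the $O(\epsilon)$ error bound for the undiscretized generalized truncated SVD. For fixed $T$ and $\Omega$ it grows faster than any exponential in $r$. No rescaling reduces its exponential growth below Kalyabin's half-line rate $(3.2099\ldots)^r$, and reaching that rate within a power of $r$ takes a scale of order $r\log r$. For $T=2$ and fixed $\Omega$ we obtain an asymptotic equality.

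## 1 Introduction

Approximation in a redundant frame is accurate and stable when the target has a representation with coefficients of moderate size. For Fourier extension, such a representation comes from the Sobolev extension theorem, and the constant of that theorem enters the error bounds; see [1, Theorem 2.1] and [2, Lemma 2.5]. Sobolev norms are also used in the computation itself, to obtain extensions that are smooth outside the original interval [4, 10].

Zhao, Wang, Yagola and Li [11] base the method on a weighted generalized inverse, which they approximate by a generalized truncated singular value decomposition (GTSVD) with threshold $\epsilon$. For the weight $(1+|\ell|^{2r})^{1/2}$ on the $\ell$th mode, they prove an $L^2$ error of order $\epsilon$ and an $H^q$ error of order $\epsilon^{1-q/r}$. These rates favor large $r$. The implied constants, however, contain the weighted norm $E$ of an extension. The authors observe that $E$ can be very large, and in their computations they replace $|\ell|$ by $|\ell|/C$. This raises two questions. How large must $E$ be, compared with the corresponding norm of the data? How much can be gained by choosing $C$?

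The dependence of optimal extension constants on the order has been studied for extension to the whole space. Burenkov and Gorbunov [5] obtained upper and lower bounds which, for a bounded interval, have the form $(cr)^r$ with different constants $c$. Kalyabin [8] found the exact exponential rate for the half-line, in the Hilbert norm containing all derivatives up to order $r$. It is $\exp(r\Phi_\infty+o(r))$, where
$$
\Phi_\infty=\frac4\pi\int_0^1\frac{\arctan x}{x}\,dx=\log 3.2099\ldots .
$$
For a recent sharp result of first order, on planar sectors, see [7]. We are not aware of an exact exponential rate for a bounded interval, either for periodic extension or for extension to the line.

In this paper we determine the constant $\mathcal K$ up to a power of $r$. The data and the extension are measured in the same norm, namely the one induced by the weight, which contains the derivatives of orders $0$ and $r$. Put $\Omega=\pi C/T$, $t_1=2\Omega$ and $t_2=2(T-1)\Omega$. For integers $r\ge3$ and $t_1,t_2\ge1/r$, we prove
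$$
\log\mathcal K=r\min_{\rho>0}\bigl\{G_{t_1/r}(\rho)+G_{t_2/r}(\rho)-\log\rho\bigr\}+O(\log r),
$$
with explicit functions $G_\lambda$ and an absolute implied constant. For example, let $T=2$. Up to powers of $r$, the constant is $(27r/(4e\Omega))^r$ for $\Omega\le2r/e$. Beyond this scale the base of the exponential decreases from $27/8$ to $e^{\Phi_\infty}$. The formula also removes the exponential gap in the estimates for extension from an interval to the line, in the Hilbert case.

The proof reduces the problem to two polynomials, each of which comes from rational interpolation of the exponential function at equally spaced points on a circle. Claeys and Wielonsky [6] analyzed rational interpolants of the exponential whose nodes grow more slowly than the degree. Here the radius may be comparable to the degree or larger. We estimate the polynomials with a superharmonic majorant and an entire multiplier, following an idea from Koosis's treatment of the Beurling–Malliavin theorem [9]. The critical length $4r/e$ that appears below also occurs in the Wirtinger–Sobolev constants of Böttcher and Widom [3]. The proofs do not use the results of these papers.

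### 1.1 Overview of the paper

Section 2 defines the constants and expresses $\mathcal K$ through two polynomials. Section 3 determines the size of these polynomials, proves the main estimate and transfers it to the GTSVD. Section 4 discusses the choice of the scale and gives an asymptotic equality for $T=2$. Section 5 contains concluding remarks.

## 2 Formulation of the extension constant by boundary polynomials

### 2.1 A revisit of the weighted generalized inverse

Let $T>1$, $\Lambda_1=[-1,1]$ and $\Lambda_2=\mathbb R/2T\mathbb Z$. Fix $C>0$, and put $h(x)=(1+(x/C)^{2r})^{1/2}$ and $\Omega=\pi C/T$. We equip $H^r(\Lambda_i)$ with the norm
$$
\|g\|_{\Lambda_i}^2=\int_{\Lambda_i}\bigl(|g|^2+\Omega^{-2r}|g^{(r)}|^2\bigr)\,dx .
$$
If $g=\sum c_\ell e^{i\pi\ell x/T}$, then $\|g\|_{\Lambda_2}^2=2T\sum h(|\ell|)^2|c_\ell|^2$. The weighted best-approximation solution is therefore the extension $\mathcal Ef$ of $f$ with least norm. Define
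$$
\mathcal K=\sup_{f\ne0}\frac{\|\mathcal Ef\|_{\Lambda_2}}{\|f\|_{\Lambda_1}} .
$$
No extension procedure, linear or not, has a smaller constant. In [11] the constant mode is normalized differently, and the computations use the weight $1+(x/C)^r$. Each of these changes alters the coefficient norm by a factor of at most $\sqrt2$.

Let $(\sigma_i,v_i,u_i)$ be a singular system of the restriction map $H^r(\Lambda_2)\to L^2(\Lambda_1)$, so that $0<\sigma_i\le1$. With exact data and no limit on the number of modes, the GTSVD approximation is $f_\epsilon=\sum_{\sigma_i>\epsilon}\langle f,u_i\rangle u_i$. Using the coefficient norm instead only rescales $\epsilon$ by $\sqrt{2T}$. The best constant in the $O(\epsilon)$ error bound is
$$
\mathcal S=\sup_{\epsilon>0}\ \sup_{f\ne0}\frac{\|f-f_\epsilon\|_{L^2(\Lambda_1)}}{\epsilon\|f\|_{\Lambda_1}} .
$$

The dilation $x\mapsto\Omega x$ removes $\Omega$ from the norms and changes neither $\mathcal K$ nor $\mathcal S$. The interval and the gap then have lengths $t_1=2\Omega$ and $t_2=2(T-1)\Omega$. We work in these coordinates and put $\lambda_i=t_i/r$.

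**Assumption.** The order $r\ge3$ is an integer, and
$$
t_1,t_2\ge1/r. \tag{1}
$$

We write $X\lesssim Y$ if $X\le r^AY$ with an absolute constant $A$, and $X\approx Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Put $n=r-1$. For $t\ge1/r$, let $X_t$ be $H^r(0,t)$ with
$$
B(f,g)=\int_0^t\bigl(fg+f^{(r)}g^{(r)}\bigr)\,dx,\qquad \|f\|^2=B(f,\bar f).
$$
The function of least norm with prescribed derivatives of orders $0,\dots,n$ at both ends solves
$$
g^{(2r)}=-(-1)^rg. \tag{2}
$$
Every solution of (2) is smooth and satisfies $\|g^{(r)}\|=\|g\|$ in $X_t$.

**Lemma 1.** *For $0<\delta\le1$, $0\le j\le n$ and $f\in H^r(0,\delta)$,*
$$
|f^{(j)}(0)|\le r(2r^2)^j\Bigl(\delta^{-j-1/2}\|f\|_{L^2(0,\delta)}+\delta^{r-j-1/2}\|f^{(r)}\|_{L^2(0,\delta)}\Bigr).
$$

*Proof.* By scaling we may take $\delta=1$. The Taylor polynomial $p$ of degree $n$ at $0$ satisfies $\|f-p\|_{L^2}\le\|f^{(r)}\|_{L^2}$. Expansion in Legendre polynomials gives $\|p\|_\infty\le r\|p\|_{L^2}$. Now apply Markov's inequality $j$ times. ∎

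### 2.2 Reduction to two polynomials

We record the boundary data of $f\in X_t$ in the polynomials
$$
J_f^-(s)=\sum_{j=0}^n(-1)^jf^{(j)}(0)s^{n-j},\qquad J_f^+(s)=\sum_{j=0}^nf^{(j)}(t)s^{n-j}.
$$
Reflection of $[0,t]$ interchanges them. Writing $[s^n]$ for the coefficient of $s^n$, define a bilinear form on $X_{t_1}\times X_{t_2}$ by
$$
\beta(f,v)=[s^n]\bigl((-1)^nJ_f^-J_v^+-J_f^+J_v^-\bigr).
$$

**Lemma 2.** $\mathcal K^2=1+\|\beta\|^2$.

*Proof.* A function $g\in X_{t_2}$ completes $f\in X_{t_1}$ to a periodic $H^r$ function exactly when $g^{(j)}(0)=f^{(j)}(t_1)$ and $g^{(j)}(t_2)=f^{(j)}(0)$ for $j\le n$. For such $g$, integration by parts gives
$$
\int_0^{t_2}\bigl(g^{(r)}v-(-1)^rgv^{(r)}\bigr)dx=\Bigl[\sum_{j=0}^n(-1)^jg^{(n-j)}v^{(j)}\Bigr]_0^{t_2}=\beta(f,v).
$$
Hence $|\beta(f,v)|\le\|g\|\|v\|$. For the minimal $g$, (2) shows that equality holds at $v=\bar g^{(r)}$. Thus $\|\mathcal Ef\|^2=\|f\|^2+\sup_{\|v\|=1}|\beta(f,v)|^2$. ∎

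Let $u\in X_t$ be the real function with $B(f,u)=f(0)$ for all $f\in X_t$. Put
$$
m=\|u\|^2=u(0),\qquad P(s)=s^r+J_u^-(s),\qquad Q(s)=J_u^+(s).
$$
Lemma 1 with $\delta=1/r$, together with the test function $f=e^{-x}$, gives
$$
1\le m\lesssim1,\qquad |u'(0)|\lesssim1,\qquad |u(t)|\lesssim1. \tag{3}
$$
Let $N(s)$ be the common norm of the functionals $f\mapsto J_f^\pm(s)$ on $X_t$. Restriction to a shorter interval shows that $N(s)$ is non-increasing in $t$.

**Lemma 3.** *For all $s\in\mathbb C$,*
$$
|P(s)|^2-|Q(s)|^2=1+|s|^{2r}+2\,\mathrm{Re}\,s\;N(s)^2. \tag{4}
$$
*In particular, $|Q|<|P|$ for $\mathrm{Re}\,s\ge0$, and $P$ has positive coefficients. For $\rho>0$,*
$$
P(\rho)^2\le\Bigl(1+\frac m{2\rho}\Bigr)\bigl(\rho^{2r}+2\rho N(\rho)^2\bigr). \tag{5}
$$
*Moreover, with $D=1+\sqrt{tm}$, there is an entire function $F$ such that*
$$
e^{-ts/2}P(s)-(-1)^ne^{ts/2}Q(-s)=\bigl(s^{2r}+(-1)^r\bigr)F(s),\qquad
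|F(s)|\le\frac{De^{t|\mathrm{Re}\,s|/2}}{\max(1,|s|)^r}. \tag{6}
$$

*Proof.* Fix $s$ and let $w$ satisfy $B(f,w)=J_f^-(s)$ for all $f$. Then $\|w\|=N(s)$, and $w$ solves (2). Integrating by parts and comparing the coefficients of $f^{(n)}(0)$ and $f^{(n)}(t)$, we find $w^{(r)}(0)=(-1)^r$ and $w^{(r)}(t)=0$. The choices $f=u$ and $f=u(t-\cdot)$ give $w(0)=P(s)-s^r$ and $w(t)=Q(s)$.

We compute $B(\bar w',w)$ in two ways. First,
$$
2\,\mathrm{Re}\,B(\bar w',w)=\bigl[|w|^2+|w^{(r)}|^2\bigr]_0^t=|w(t)|^2-|w(0)|^2-1 .
$$
Second, every smooth $f$ satisfies $J_{f'}^-(s)=-sJ_f^-(s)+s^rf(0)-(-1)^rf^{(r)}(0)$, so
$$
B(\bar w',w)=-sN(s)^2+s^r\overline{w(0)}-1 .
$$
Comparison gives (4). The monic real polynomial $P$ therefore has all its zeros in $\mathrm{Re}\,s<0$, and so its coefficients are positive. Inequality (5) follows from $P(\rho)\le\rho^r+\sqrt m\,N(\rho)$ by the Cauchy–Schwarz inequality.

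Finally, let $U(s)=\int_0^tu\,e^{sx}dx$ and $V(s)=\int_0^tu^{(r)}e^{sx}dx$. The definition of $u$ gives $U+s^rV=1$. Integration by parts gives
$$
J_u^-(s)-(-1)^ne^{ts}J_u^+(-s)=(-1)^rV(s)-s^rU(s).
$$
Eliminating $U$, we obtain the identity in (6) with $F=e^{-ts/2}V$. The bound follows from $|U|,|V|\le\sqrt{tm}\max(1,e^{t\,\mathrm{Re}\,s})$ and $s^rV=1-U$. ∎

A subscript $i=1,2$ on $P,Q,m$ refers to the length $t_i$.

**Lemma 4.** *For every $\rho>0$,*
$$
\|\beta\|\le2e^2r\,\rho^{-r}P_1(\rho)P_2(\rho).
$$
*Conversely, there is $\rho\approx1$ for which $\rho^{-r}P_1(\rho)P_2(\rho)\lesssim\|\beta\|$.*

*Proof. Upper bound.* Let $\|f\|=1$, $J=J_f^\pm$ and $\delta=\rho/(2r)$. By (4), $|J|\le(2\delta)^{-1/2}|P|$ for $\mathrm{Re}\,s\ge\delta$. The polynomial $\overline{J(2\delta-\bar s)}$ has the same modulus as $J$ on the line $\mathrm{Re}\,s=\delta$. By the maximum principle it obeys the same bound in that half-plane. Since $P$ has positive coefficients, we conclude that
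$$
\max_{|s|=\rho}|J(s)|\le(2\delta)^{-1/2}P(\rho+2\delta)\le e\sqrt{r/\rho}\,P(\rho).
$$
Cauchy's estimate for the coefficient of $s^n$ proves the first assertion.

*Lower bound.* Put
$$
R=P_1P_2-(-1)^nQ_1Q_2=\sum_{j=0}^{2r}R_js^j .
$$
Take for $f$ the reflection of the function $u\in X_{t_1}$, and for $v$ the function $u\in X_{t_2}$. Then $\beta(f,v)=-R_n$, so (3) gives $|R_n|\lesssim\|\beta\|$.

By Lemma 3, the monic real polynomial $R$ has all its zeros $\zeta$ in $\mathrm{Re}\,s<0$. It is a product of linear and quadratic factors with positive coefficients. Hence all $R_j>0$, and
$$
|\zeta|\le Z:=\max\bigl(R_{2r-1},R_{2r-2}^{1/2}\bigr).
$$
By (3), $Z\lesssim1$ and $\sum|\mathrm{Re}\,\zeta|=R_{2r-1}=m_1+m_2\ge2$. Since $P_i(0)^2-Q_i(0)^2=1$, we also have $R_0\ge1$. Therefore
$$
R_1=R_0\sum|\mathrm{Re}\,\zeta|/|\zeta|^2\ge Z^{-2}.
$$

Let $R^\sharp(s)=\frac12(R(s)+(-1)^nR(-s))$. Off the imaginary axis $|R(s)|\ne|R(-s)|$, so $R^\sharp$ has only imaginary zeros. By Newton's inequalities in the variable $s^2$, the coefficients $R_j$ with $j\equiv n\pmod2$ form a log-concave sequence. With $\rho^2=R_n/R_{n+2}$, the largest term of $R^\sharp(\rho)$ is thus $R_n\rho^n$, and
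$$
R^\sharp(\rho)\le(r+1)R_n\rho^n. \tag{7}
$$
Compare this term with the lowest and highest terms of $R^\sharp$. Their coefficients are at least $Z^{-2}$, and their degrees differ from $n$ by at least $r/2$. Since $R_n\le R(1)\le(1+Z)^{2r}$, we get $\max(\rho,1/\rho)\le(1+Z)^6$. Hence $\rho\approx1$.

It remains to exclude cancellation. We have
$$
\frac{|R(-\rho)|^2}{R(\rho)^2}=\prod_\zeta\Bigl(1-\frac{4\rho|\mathrm{Re}\,\zeta|}{|\rho-\zeta|^2}\Bigr)\le\exp\Bigl(-\frac{8\rho}{(\rho+Z)^2}\Bigr),
$$
so $R(\rho)\lesssim R^\sharp(\rho)$. By (4) and (5), $1-Q_1(\rho)^2/P_1(\rho)^2\ge2\rho/(2\rho+m_1)$. Together with $|Q_2(\rho)|<P_2(\rho)$, this gives $P_1(\rho)P_2(\rho)\lesssim R(\rho)$. Combining these estimates with (7) completes the proof. ∎

## 3 Growth analysis of the extension constant

### 3.1 The rate function

For $\mathrm{Re}\,s\ge0$ let
$$
L(s)=\frac2\pi\int_0^s\frac{\arctan z}{z}\,dz .
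$$
This function is continuous, is analytic in the open half-plane, and satisfies $L(s)=\log s+L(1/s)$. For $y\ge0$,
$$
\mathrm{Re}\,L(iy)=\log^+y,\qquad
\mathrm{Im}\,L(iy)=\frac1\pi\int_0^y\log\Bigl|\frac{1+x}{1-x}\Bigr|\frac{dx}x\in\Bigl[0,\frac\pi2\Bigr].
$$
The minimum principle gives $\mathrm{Re}\,L\ge0$. By the functional equation, $\mathrm{Re}\,L(s)-\log^+|s|$ is therefore nonnegative and bounded.

For $0\le k<1$, let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$, and let $k'=\sqrt{1-k^2}$. On $[0,\pi/2]$ put
$$
\Delta(\varphi)=\sqrt{1-k'^2\sin^2\varphi},\qquad
d\mu_k=\frac2\pi\Bigl(\mathbf K\Delta-\frac{\mathbf K-\mathbf E}{\Delta}\Bigr)d\varphi .
$$
The density lies between $0$ and $2\mathbf K\Delta/\pi$, because $0\le\mathbf K-\mathbf E\le k^2\mathbf K$. Legendre's relation shows that the total mass is $1$. By dominated convergence,
$$
\lambda(k)=\frac{4\mathbf K}{\pi}\exp\int\log\Delta\,d\mu_k
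$$
is continuous on $[0,1)$. It equals $4/e$ at $k=0$ and tends to infinity as $k\to1$.

Given $\lambda>0$, take $k=0$ if $\lambda\le4/e$. Otherwise take a solution $k>0$ of $\lambda(k)=\lambda$. Put $b=4\mathbf K/(\pi\lambda)$, let $\nu_\lambda$ be the image of $\mu_k$ under $\varphi\mapsto b\Delta(\varphi)$, and define
$$
G_\lambda(s)=\int\bigl(\log\tau+L(s/\tau)\bigr)\,d\nu_\lambda(\tau),\qquad G_\infty=L. \tag{8}
$$
We shall see that $G_\lambda$ does not depend on the choice of the solution $k$. By construction, $\int\log\tau\,d\nu_\lambda$ equals $0$ if $k>0$, and equals $\log(4/(e\lambda))\ge0$ if $k=0$.

Put $a=kb$ and $c^2=b^2(1-\mathbf E/\mathbf K)$. Then
$$
d\nu_\lambda=\frac\lambda2\,\frac{(\tau^2-c^2)\,d\tau}{\sqrt{(\tau^2-a^2)(b^2-\tau^2)}}\quad\text{on }(a,b). \tag{9}
$$
For $k>0$, the substitution $\tau=a\sin\varphi$ gives
$$
\int_0^a\frac{(c^2-\tau^2)\,d\tau}{\sqrt{(a^2-\tau^2)(b^2-\tau^2)}}=0. \tag{10}
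$$
Let $\Sigma=\{iy:|y|\ge b\}$ if $k=0$, and $\Sigma=\{iy:|y|\le a\text{ or }|y|\ge b\}$ if $k>0$.

**Lemma 5.** *Let $0<\lambda<\infty$.*

1. *On $\mathrm{Re}\,s\ge0$, the function $\mathrm{Re}\,G_\lambda(s)-\log^+|s|$ is continuous, nonnegative and bounded, and it vanishes on $\Sigma$. Also $0\le\mathrm{Im}\,G_\lambda(iy)\le\pi/2$ for $y\ge0$.*
2. *$G_\lambda'$ is continuous on $\mathrm{Re}\,s\ge0$. The function $\omega(y)=\lambda/2-\mathrm{Re}\,G_\lambda'(iy)$ is nonnegative, and it vanishes when $iy\notin\Sigma$.*
3. *On $(0,\infty)$ we have $G_\lambda\ge L$ and $G_\lambda'\le3$. If $k>0$, then $a\le1\le b$, $b-a\le8/(\pi\lambda)$, and $G_\lambda\le L+8/(\pi\lambda)$ on $(0,\infty)$.*

*Proof.* If $k=0$, then $b=2/\lambda>1$. If $k>0$, then $a\le1\le b$, since $\log\tau$ has mean zero. Part 1 now follows from the properties of $L$ and the formula
$$
\mathrm{Re}\,G_\lambda(iy)=\int\log\max(|y|,\tau)\,d\nu_\lambda(\tau). \tag{11}
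$$

Next, (8) gives
$$
sG_\lambda'(s)=\frac2\pi\int\arctan(s/\tau)\,d\nu_\lambda(\tau). \tag{12}
$$
Differentiate, insert (9), and integrate in the variable $\tau^2$. This yields
$$
(sG_\lambda')'=\frac2\pi\int\frac{\tau\,d\nu_\lambda}{\tau^2+s^2}
=\frac\lambda2\Bigl(1-\frac{s^2+c^2}{\sqrt{s^2+a^2}\sqrt{s^2+b^2}}\Bigr),
$$
with principal square roots. Consequently
$$
\frac\lambda2-G_\lambda'(s)=\frac{\lambda}{2s}\int_0^s\frac{(z^2+c^2)\,dz}{\sqrt{z^2+a^2}\sqrt{z^2+b^2}}. \tag{13}
$$
The right side is continuous up to the imaginary axis. Put $s=iy$ and $z=i\tau$, with $y,\tau>0$. For $\tau<a$ the integrand is real and changes sign once, from positive to negative. Its integral over $(0,a)$ is zero by (10). For $a<\tau<b$ it is purely imaginary, and for $\tau>b$ it is positive. Since $\omega$ is even, this proves part 2.

If $k>0$, then
$$
1=\frac\lambda2\int_0^{\pi/2}\frac{b^2\Delta^2-c^2}{b\Delta}\,d\varphi
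\ge\frac{\lambda}{2b}\int_0^{\pi/2}(b^2-a^2)\cos^2\varphi\,d\varphi\ge\frac{\pi\lambda}8(b-a).
$$
For every $\lambda$, (11) shows that the bounded harmonic function $\mathrm{Re}(G_\lambda-L)$ has boundary values in $[0,\log b]$. This gives both bounds for $G_\lambda$. Finally, $G_\lambda'\le\lambda/2$ on $(0,\infty)$ by (13), which suffices for $\lambda\le6$. For $\lambda>6$ we have $a\ge1/2$, and (12) gives $G_\lambda'\le4/\pi$. ∎

For $\lambda_1,\lambda_2\in(0,\infty]$ we define
$$
\Phi(\lambda_1,\lambda_2)=\min_{\rho>0}\bigl\{G_{\lambda_1}(\rho)+G_{\lambda_2}(\rho)-\log\rho\bigr\}. \tag{14}
$$
Let $\nu_\infty$ be the unit mass at $1$. By (12), the minimizer $\rho_*$ is the unique solution of
$$
\rho\bigl(G_{\lambda_1}'(\rho)+G_{\lambda_2}'(\rho)\bigr)=\frac2\pi\int\arctan(\rho/\tau)\,d(\nu_{\lambda_1}+\nu_{\lambda_2})=1. \tag{15}
$$
It lies in the convex hull of the two supports. Lemma 5 gives
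$$
\frac16\le\rho_*\le1+\frac3{\min(\lambda_1,\lambda_2)},\qquad
\Phi(\lambda_1,\lambda_2)\ge\Phi(\infty,\infty)=2L(1)=\Phi_\infty. \tag{16}
$$

### 3.2 The main estimate

For $\lambda=t/r$, define on the whole plane
$$
\psi(s)=\tfrac t2|\mathrm{Re}\,s|-r\,\mathrm{Re}\,G_\lambda\bigl(|\mathrm{Re}\,s|+i\,\mathrm{Im}\,s\bigr).
$$
This function is even and continuous. By Lemma 5, its distributional Laplacian is the measure $2r\omega(y)\,dy$ on the imaginary axis. Thus $\psi$ is subharmonic, and it is harmonic off $\Sigma$. We first approximate it by the logarithm of the modulus of an entire function, using the standard discretization of this measure.

In the next two lemmas, $r^{-A_0}\le\rho\le r^{A_0}$, and the implied exponents may depend on $A_0$.

**Lemma 6.** *If $1/r\le t\le r^2$, there is an entire function $H$ with*
$$
|H(s)|\lesssim\frac{e^{t|\mathrm{Re}\,s|/2}}{(1+|s|)\max(1,|s|)^r}\quad(s\in\mathbb C),\qquad e^{\psi(\rho)}\lesssim H(\rho).
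$$

*Proof.* The function
$$
\kappa(y)=\frac r\pi\int_0^y\omega=\frac{ty}{2\pi}-\frac r\pi\,\mathrm{Im}\,G_\lambda(iy)
$$
is non-decreasing and lies between $ty/(2\pi)-r/2$ and $ty/(2\pi)$ for $y\ge0$. We have
$$
\psi(s)=\psi(0)+\int_0^\infty\log|1+s^2/y^2|\,d\kappa(y).
$$
Indeed, the right side minus the left side is harmonic and is bounded above by $O(1+|s|)$, so it is affine. It is also even and vanishes at $0$.

Let $y_j$ be the first point at which $\kappa=j$, and put $H_0(s)=e^{\psi(0)}\prod_{j\ge1}(1+s^2/y_j^2)$. For $\mathrm{Re}\,s>0$, integration by parts gives
$$
\log|H_0(s)|-\psi(s)=-\int_0^\infty\bigl(\kappa-\lfloor\kappa\rfloor\bigr)\,\mathrm{Re}\,\frac{2s^2}{y(y^2+s^2)}\,dy .
$$
Use $0\le\kappa-\lfloor\kappa\rfloor\le\min(1,ty)$, and split the integral at $|s|/2$ and $2|s|$. In the middle range use
$$
|y^2+s^2|\ge|s|\sqrt{(y-|\mathrm{Im}\,s|)^2+(\mathrm{Re}\,s)^2}. \tag{17}
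$$
We obtain, with an absolute constant $A$,
$$
\bigl|\log|H_0(s)|-\psi(s)\bigr|\le A\Bigl(1+\log^+(t|s|)+\log\frac{|s|}{\mathrm{Re}\,s}\Bigr).
$$
Hence $H_0(\rho)\approx e^{\psi(\rho)}$. Also $|H_0(s)|\lesssim(1+|s|)^qe^{\psi(s)}$ for $\mathrm{Re}\,s\ge1/t$, where $q$ is an absolute integer.

Obtain $H$ from $H_0$ by deleting the factors with $j\le q+1$. For these $j$, the bounds on $\kappa$ give $y_j\approx1$. Each deleted factor is therefore $\approx1$ at $\rho$. By (17), it satisfies $1+|s|\lesssim|1+s^2/y_j^2|$ for $\mathrm{Re}\,s\ge1/t$. Since $\psi(s)\le t|\mathrm{Re}\,s|/2-r\log^+|s|$, the required upper bound holds in that half-plane. It extends to the whole plane because $H$ is even and $|H(x+iy)|$ increases with $|x|$. ∎

**Lemma 7.** *For every $t\ge1/r$ and $\lambda=t/r$, we have $P(\rho)\approx e^{rG_\lambda(\rho)}$.*

*Proof.* Suppose first that $t\le r^2$, so that $D\lesssim1$ in (6).

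The function $\log|F|-\psi$ is subharmonic off $\Sigma$. By (6) and Lemma 5 it is bounded above, and it is at most $\log D$ on $\Sigma$. The extended maximum principle, with the exceptional boundary point $\infty$, gives $|F|\le De^\psi$ everywhere. At $s=iy$, (4) and (6) imply
$$
1+y^{2r}\le2|P|\bigl(|P|-|Q|\bigr)\le2|P|\,(1+y^{2r})\,|F| .
$$
Thus $\log|P|-r\,\mathrm{Re}\,G_\lambda\ge-\log(2D)$ on the imaginary axis. The left side is a bounded harmonic function in the right half-plane, so $P(\rho)\ge e^{rG_\lambda(\rho)}/(2D)$.

For the upper bound, multiply the identity in (6) by $H(s)/(s-\rho)$ and integrate along the imaginary axis. The function $H(s)e^{-ts/2}P(s)$ is $O(1/|s|)$ in the right half-plane, and it contributes its value at $\rho$. The function $H(s)e^{ts/2}Q(-s)$ is $O(1/|s|)$ in the left half-plane, and it contributes zero. Therefore
$$
H(\rho)e^{-t\rho/2}P(\rho)\le\frac1{2\pi}\int_{\mathbb R}\frac{(1+y^{2r})|F(iy)H(iy)|}{|iy-\rho|}\,dy
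\lesssim\int_{\mathbb R}\frac{dy}{(1+|y|)|iy-\rho|}\lesssim1 .
$$
Lemma 6 now gives $P(\rho)\lesssim e^{rG_\lambda(\rho)}$.

To treat larger $t$, write $P_t$ for $P$. From (4), (5) and the monotonicity of $N$ in $t$,
$$
P_t(\rho)\lesssim P_{t'}(\rho)\qquad(t\ge t'\ge1/r). \tag{18}
$$
Also $|P_t(iy)|\ge\max(1,|y|)^r$ by (4), so the minimum principle gives $P_t(\rho)\ge e^{rL(\rho)}$. For $t>r^2$ it follows that
$$
e^{rL(\rho)}\le P_t(\rho)\lesssim P_{r^2}(\rho)\lesssim e^{rG_r(\rho)} .
$$
By Lemma 5, both $rG_r(\rho)$ and $rG_\lambda(\rho)$ differ from $rL(\rho)$ by at most $8/\pi$. ∎

Fix $\lambda$ and let $r\to\infty$ in Lemma 7. This shows that $G_\lambda$ is independent of the choice of $k$. By (18), $G_\lambda(\rho)$ is non-increasing in $\lambda$, and hence so is $\Phi$ in each variable.

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $A$ such that, for every integer $r\ge3$ and all $T,\Omega$ satisfying (1),*
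$$
r^{-A}e^{r\Phi(\lambda_1,\lambda_2)}\le\mathcal K\le r^Ae^{r\Phi(\lambda_1,\lambda_2)},\qquad
\lambda_1=\frac{2\Omega}r,\quad\lambda_2=\frac{2(T-1)\Omega}r .
$$
*For $t\ge1/r$, the least norm of an extension operator from $H^r(0,t)$ to $H^r(\mathbb R)$, both normed by $(\|f\|_{L^2}^2+\|f^{(r)}\|_{L^2}^2)^{1/2}$, satisfies the same bounds with $\Phi(t/r,\infty)$.*

*Proof.* By (1) and (16), $\rho_*\approx1$. The first part of Lemma 4 at $\rho_*$, together with Lemma 7, gives $\|\beta\|\lesssim e^{r\Phi}$. The second part of Lemma 4, Lemma 7 and (14) give $e^{r\Phi}\lesssim\|\beta\|$. Since $\Phi>0$, Lemma 2 proves the first assertion.

For the second, fix $r$ and $t_1=t$, and let $t_2\to\infty$. For fixed boundary data, the least squared norm on the gap tends to the sum of the least squared norms on two half-lines. The upper limit follows from the density of functions with bounded support, and the lower limit from weak compactness on bounded intervals. These are quadratic forms on a space of dimension $2r$, so the extension constants converge. By Lemma 5, $\Phi(\lambda_1,\lambda_2)\to\Phi(\lambda_1,\infty)$. ∎

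The next theorem shows that $\mathcal K$ cannot be removed from the error bound by a better analysis.

**Theorem 2.** *For every integer $r\ge3$ and all $T,\Omega$ satisfying (1),*
$$
\frac{c_0\,\mathcal K}{r\sqrt{\log r}}\le\mathcal S\le\mathcal K ,
$$
*where $c_0>0$ is absolute.*

*Proof.* Write $f_i=\langle f,u_i\rangle$. Then $g=\mathcal Ef=\sum\sigma_i^{-1}f_iv_i$, and
$$
\|f-f_\epsilon\|_{L^2}^2=\sum_{\sigma_i\le\epsilon}|f_i|^2\le\epsilon^2\|g\|^2 .
$$
This proves the upper bound.

In the definition of $\mathcal K$ we may replace $f$ by the function of least norm with the same boundary data. The supremum is therefore attained at some $f$ with $\|f\|=1$ for which $g$ solves (2) on both arcs. For $0<\epsilon_0<1$, put $\phi=\sum_{\sigma_i\le\epsilon_0}\sigma_i^{-1}f_iv_i$. Then $\|\phi\|_{L^2(\Lambda_1)}\le\epsilon_0\|\phi\|$.

Integration by parts on the two arcs expresses $\|\phi\|^2=\langle g,\phi\rangle$ as a sum of $4r$ terms
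$$
\pm g^{(r+n-j)}(x\pm0)\,\overline{\phi^{(j)}(x)},
$$
where $j\le n$ and $x$ is an endpoint. Apply Lemma 1 to $g^{(r)}$ on intervals of length $1/r$. Apply it to $\phi$ on intervals of length $\delta\le1/r$ inside $\Lambda_1$. With an absolute constant $A_1$, we get
$$
\|\phi\|^2\le r^{A_1r}\bigl(\delta^{-r}\epsilon_0+\delta^{1/2}\bigr)\|g\|\|\phi\| .
$$
Choose $\delta=r^{-A_2r}$ with $A_2$ sufficiently large, and $\epsilon_0=\delta^{r+1/2}$. Then $\|\phi\|\le\|g\|/2$ and $\log(1/\epsilon_0)=O(r^2\log r)$.

For each $j\ge0$, the singular values in $(2^{-j-1},2^{-j}]$ contribute at most $4\mathcal S^2$ to $\sum\sigma_i^{-2}|f_i|^2$. Hence
$$
\tfrac34\mathcal K^2\le\sum_{\sigma_i>\epsilon_0}\sigma_i^{-2}|f_i|^2\le4\mathcal S^2\bigl(1+\log_2(1/\epsilon_0)\bigr).\qquad∎
$$

## 4 The design of the weight and the setting of its scale

### 4.1 Small and large scales

**Corollary 1 (Growth under typical choices of the scale).** *Let $r\ge3$ be an integer and assume (1).*

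1. *If $\Omega\max(1,T-1)\le2r/e$, then*
$$
\mathcal K\approx\mathcal S\approx\Bigl(\frac{\Theta(T)\,r}{e\,\Omega}\Bigr)^r,\qquad
\Theta(T)=\max_{0\le x\le1}\frac{(2-x)^{2-x}(1+x)^{1+x}}{2\,x^{2x}(1-x)^{2-2x}(T-1)^x}.
$$
*In particular, $\Theta(2)=27/4$.*

2. *For every scale, $e^{r\Phi_\infty}\lesssim\mathcal S\le\mathcal K$.*

3. *Let $r\to\infty$, with $T$ and $\Omega$ allowed to depend on $r$. Then $\mathcal K\le r^{O(1)}e^{r\Phi_\infty}$ if and only if*
$$
\Omega\min(1,T-1)\ge\frac r{2\pi}\bigl(\log r-\log\log r-O(1)\bigr).
$$

4. *For fixed $t>0$ and $r\to\infty$, the least norm of an extension from $(0,t)$ to $\mathbb R$, in the norm of Theorem 1, is*
$$
r^{O(1)}\Bigl(\frac{4r}{et}\Bigr)^r\exp\bigl(2\sqrt{rt/\pi}\bigr).
$$

*Proof.* For $\lambda\le4/e$, formula (13) gives
$$
\rho G_\lambda'(\rho)=1+\sigma-\sqrt{1+\sigma^2},\quad\sigma=\frac{\lambda\rho}2,\qquad G_\lambda(0)=\log\frac4{e\lambda}. \tag{19}
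$$
It follows that
$$
G_\lambda(\rho)=\max_{0\le x\le1}\bigl\{(1-x)\log\rho+\eta_\lambda(x)\bigr\},\qquad
\eta_\lambda(x)=\log\frac{(1+x)^{1+x}}{x^x(1-x)^{1-x}(e\lambda)^x}.
$$
Indeed, $\eta_\lambda$ is concave and the maximizer is $x=\sqrt{1+\sigma^2}-\sigma$. The two sides thus have the same derivative, and they have the same limit at $0$.

Consequently $\Phi\ge\eta_{\lambda_1}(1-x)+\eta_{\lambda_2}(x)$ for every $x$. At $\rho_*$ the two maximizers have sum $1$ by (15), so equality holds for some $x$. With Theorems 1 and 2, this proves part 1. For $T=2$, symmetry and concavity give $x=1/2$. Part 2 follows from (16).

For part 3, write $\asymp$ for equality up to absolute constant factors. We claim that
$$
\Phi(\lambda_1,\lambda_2)-\Phi_\infty\asymp e^{-\pi\lambda_1}+e^{-\pi\lambda_2} \tag{20}
$$
when $\min(\lambda_1,\lambda_2)$ is sufficiently large. By Lemma 5, $\mathbf K=\pi\lambda b/4=\pi\lambda/4+O(1)$. Since $\mathbf K=\log(4/k')+o(1)$, we have $k'\asymp e^{-\pi\lambda/4}$. The density of $\mu_k$ can be written as
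$$
\frac2\pi\cdot\frac{\mathbf E-\mathbf Kk'^2\sin^2\varphi}{\Delta},
$$
and it tends uniformly to $2/\pi$. Under $\nu_\lambda$, the variable $\log\tau$ therefore has mean zero and variance $\asymp k'^4\asymp e^{-\pi\lambda}$.

The second derivative of $x\mapsto L(e^x)$ is $1/(\pi\cosh x)$. Taylor's formula in (8) thus gives $G_\lambda(\rho)-L(\rho)\asymp e^{-\pi\lambda}$ on $[1/2,2]$. This interval contains $\rho_*$ when both $\lambda_i$ are large. Evaluating the expression in (14) at $1$ and at $\rho_*$ proves (20).

By Theorem 1, the bound in part 3 is equivalent to $\Phi-\Phi_\infty=O(r^{-1}\log r)$. By (20) and the monotonicity of $\Phi$, this holds exactly when $e^{-\pi\min(\lambda_1,\lambda_2)}=O(r^{-1}\log r)$. This is the stated condition.

For part 4 put $\lambda=t/r$. Equations (15) and (19) give $\rho_*\asymp\lambda^{-1/2}$ as $\lambda\to0$. For $\rho$ of this order,
$$
G_\lambda(\rho)+L(\rho)-\log\rho=G_\lambda(\rho)+L(1/\rho)=\log\frac4{e\lambda}+\frac{\lambda\rho}2+\frac2{\pi\rho}+O(\lambda).
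$$
Hence $\Phi(\lambda,\infty)=\log(4/(e\lambda))+2\sqrt{\lambda/\pi}+O(\lambda)$, and Theorem 1 applies. ∎

**Remark 1.** The rule in [11] ties the scale to the highest mode $N$ by $C=9^{-1/r}N/4$. For $T=2$, the threshold in part 3 then corresponds to $N\sim(4/\pi^2)\,r\log r$. Above this threshold, the rule gives the smallest possible $\mathcal K$ up to a power of $r$. By part 2, no other rule for $C$ removes the remaining exponential growth.

### 4.2 The case $T=2$

The experiments in [11, Section 4] use $T=2$. For this value and a fixed scale, the power of $r$ and the leading constant can also be found.

**Theorem 3.** *Let $T=2$ and let $\Omega>0$ be fixed. As $r\to\infty$,*
$$
\mathcal K\sim\frac{\theta_r\sqrt{15}}{100\pi}\,(r-1)!\Bigl(\frac{27}{4\Omega}\Bigr)^r,
$$
*where $\theta_r=9$ for even $r$ and $\theta_r=3$ for odd $r$.*

*Proof.* Here $t_1=t_2=t=2\Omega$. Let $p_0,\dots,p_n$ be the orthonormal Legendre polynomials on $[0,t]$. They are also orthonormal in $X_t$. For $j\le l$,
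$$
d_{l,j}:=p_l^{(j)}(t)=(-1)^{l+j}p_l^{(j)}(0)=\sqrt{\frac{2l+1}t}\,\frac{(l+j)!}{j!\,(l-j)!\,t^j},
$$
and $d_{l,j}=0$ for $j>l$. Put
$$
W=\sum_{j=0}^nd_{n,n-j}d_{n,j}=\frac{2n+1}{t^r}\sum_{j=0}^n\frac{(2n-j)!\,(n+j)!}{j!^2\,(n-j)!^2}. \tag{21}
$$

We first reduce to polynomials. Let $\Pi$ be the $L^2$ projection onto the polynomials of degree at most $n$. If $\tilde p$ is the Taylor polynomial of $f$ at either endpoint, then
$$
\|\Pi f-\tilde p\|_{L^2}\le\|f-\tilde p\|_{L^2}\le(t^r/r!)\|f\| .
$$
On polynomials of degree at most $n$, the $j$th derivative at an endpoint has norm at most $\sqrt r\,d_{n,j}$. It follows that
$$
|\beta(f,v)-\beta(\Pi f,\Pi v)|=O(rt^r/r!)\,W\|f\|\|v\| .
$$
Up to $o(W)$, the norm $\|\beta\|$ is therefore the norm of the matrix
$$
\beta(p_{n-i},p_{n-l})=\bigl((-1)^i-(-1)^{n-l}\bigr)\sum_jd_{n-i,n-j}\,d_{n-l,j},\qquad0\le i,l\le n .
$$

The terms in the last sum of (21) are log-concave in $j$ and symmetric about $n/2$. By Stirling's formula, for $j=n/2+O(\sqrt n)$ they are asymptotic to
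$$
\frac3{\pi n}\Bigl(\frac{27n}{2e}\Bigr)^n\exp\Bigl(-\frac{10(j-n/2)^2}{3n}\Bigr).
$$
For each fixed $\delta>0$, the terms with $|j-n/2|>\delta n$ make up an exponentially small fraction of the sum. Summing, with log-concavity controlling the tails, we obtain
$$
W\sim\frac{2\sqrt{15}}{45\pi}\,n!\Bigl(\frac{27}{2t}\Bigr)^r. \tag{22}
$$

The ratio $d_{n-l,j}/d_{n,j}$ is at most $((n-j)/(n+j))^l$. For fixed $l$ it tends to $3^{-l}$ as $n\to\infty$ with $j/n\to1/2$. By dominated convergence, along each parity of $n$ the matrix divided by $W$ converges in the Hilbert–Schmidt norm to
$$
\Bigl(\bigl((-1)^i-(-1)^{n-l}\bigr)3^{-i-l}\Bigr)_{i,l\ge0}.
$$
This matrix splits into two blocks of rank one. For even $r$ the nonzero entries have $i\equiv l\pmod2$, and the norm is $2/(1-3^{-4})=81/40$. For odd $r$ they have $i\not\equiv l\pmod2$, and the norm is $27/40$. Lemma 2 and (22) complete the proof. ∎

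**Remark 2.** For even $r$, the entry $i=l=0$ gives the non-asymptotic bound $\mathcal K\ge2W$. The unscaled weight $(1+|\ell|^{2r})^{1/2}$ with $T=2$ has $t=\pi$. At $r=10$, formula (21) already gives $\mathcal K>8\times10^{10}$.

## 5 Conclusions and remarks

We have determined, for integer orders $r\ge3$ and under (1), the norm of the weighted generalized inverse up to a fixed power of $r$.

- The $O(\epsilon)$ estimate for the GTSVD has a best constant of size $e^{r\Phi}$, up to a power of $r$. This is a worst case over all data and all thresholds, including thresholds below machine precision. A particular function can behave much better.

- Rescaling the weight is necessary to avoid superexponential growth in the order. For fixed $T$, a scale proportional to $r$ makes the growth exponential. A sufficiently large multiple of $r\log r$ attains the smallest possible rate within a power of $r$.

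- The results concern the Hilbert norm containing the derivatives of orders $0$ and $r$, with no limit on the number of modes. The exact power of $r$ has been found only in the setting of Theorem 3. Its determination near the critical length $4r/e$, and the corresponding problem for sampled data, remain open.
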